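# Approximating Monotonic Functions of One Variable with Sign-Constrained Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

*Kay and Ungar (2000) showed that a network with one hidden layer and sign-constrained weights can approximate every continuous monotonic function of one variable. We determine how fast the error falls with the number N of hidden units. If the sigmoid is smooth and nondecreasing and its derivative has a finite moment of order greater than r > 1, then monotonic functions of Hölder smoothness r are approximated with error $O(N^{-r})$. This order is optimal when the derivative of the sigmoid is unimodal. For a smooth sigmoid with a unimodal derivative decaying like $|x|^{-1-\beta}$, the exact exponent is $\min\{r,\max(1,\beta)\}$. For the logistic sigmoid, a saturating ramp has error $\exp[-\Theta(N^{1/3})]$, while unconstrained networks reach $\exp(-c\sqrt N)$.*

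## Introduction

A modeler often knows the direction of a relationship without knowing its formula. Flow through a valve grows with the opening, for instance, although it may be zero in a dead band and constant after saturation. The MSQUID estimator of Kay and Ungar (2000) builds such knowledge into a neural network by making the contribution of every hidden unit monotonic. Their main theorem states that, with one input, these networks still approximate every continuous monotonic function.

That theorem is proved with a staircase, and it uses on the order of $1/\epsilon$ units for accuracy $\epsilon$, however smooth the function is. Unconstrained networks do much better on smooth functions, but the usual constructions rely on cancellation between units, which the constraint forbids. Kay and Ungar noted that their constraint asks for more than monotonicity of the network. The question is how much accuracy it gives up.

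This article answers that question for one input and one hidden layer. First, we show that smooth sigmoids with light tails attain convergence of every order under the constraint, with no logarithmic loss and no lower bound on the slope of the function. Second, we give lower bounds, including a ceiling on the order set by the tails of the sigmoid. Third, we apply the results to common sigmoids and to a saturating ramp. We then compare constrained with unconstrained networks and review related work. The Appendix contains the formal theorems and their proofs.

## Constructing the Estimate

Throughout, a *sigmoid* $\sigma$ is a continuous nondecreasing function with limits 0 and 1 at $-\infty$ and $+\infty$. We call it *smooth* if it has bounded derivatives of all orders. We call it *unimodal* if $\sigma'$ is continuous, nondecreasing up to some point, and nonincreasing afterward. The logistic sigmoid $1/(1+e^{-x})$ is both, and it is the MSQUID activation up to an affine change.

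The constrained networks are

$$y(x)=a_0+\sum_{j=1}^N a_j\sigma(b_jx+c_j),\qquad a_jb_j\ge0\ \text{ for all } j. \tag{1}$$

As in the theorem of Kay and Ungar, there is no sigmoid at the output. Let $E_N(f)$ be the infimum of $\max_I|y-f|$ over these networks, where $I=[0,1]$. We take $f$ to be continuous and nondecreasing, and write $V=f(1)-f(0)$. The staircase gives

$$E_N(f)\le V/(2N). \tag{2}$$

Now suppose that $\sigma$ is smooth and $\int|x|^s\sigma'(x)\,dx<\infty$. Theorem 1 gives

$$E_N(f)\le C\,\|f\|_{C^r}\,N^{-r}\qquad(1<r<s). \tag{3}$$

Here, with $n=\lceil r\rceil-1$, the norm is the largest of the suprema of $|f|,\dots,|f^{(n)}|$ and the Hölder constant of $f^{(n)}$ with exponent $r-n$. With no differentiability assumed of $f$, the same theorem gives

$$E_N(f)\le C\left[\omega_k(f,1/N)+VN^{-k}\right]\qquad(2\le k<s), \tag{4}$$

where $\omega_k(f,t)$ is the largest absolute value of a $k$th difference of $f$ with step at most $t$.

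A constrained network cannot subtract what it has once added. We therefore approach $f'$ from below, by an increasing sequence of nonnegative piecewise polynomials. Each increment is nonnegative and is given its own group of units. The last remainder is monotonic and small, so a staircase suffices for it.

For the logistic sigmoid we also obtain a bound that adapts to kinks and other local features. Suppose $f$ is within $\delta$ of a piecewise polynomial with $m$ pieces of degree at most $k$, with arbitrary knots and no shape constraint. By Theorem 3, for $k\ge1$ and $0<\epsilon\le V/2$,

$$E_N(f)\le\delta+\epsilon\quad\text{once}\quad N\ge C\,mk\,[k+\log(V/\epsilon)]^3. \tag{5}$$

## Bounding the Error from Below

For every unimodal sigmoid, Theorem 2 shows that the worst error over nondecreasing functions with $\|f\|_{C^r}\le1$ is at least $cN^{-r}$. Equation 3 then has the exact order.

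The moment condition reflects a real obstacle. On an interval where $f$ is constant, the tails of all the units rise together, and nothing can cancel them. Suppose that for some $\beta>0$

$$c(1+|x|)^{-1-\beta}\le\sigma'(x)\le C(1+|x|)^{-1-\beta}. \tag{6}$$

Then every nonconstant, nondecreasing Lipschitz function that is constant on some interval satisfies

$$E_N(f)\ge c\,N^{-\max(1,\beta)}, \tag{7}$$

even if it is infinitely differentiable.

For a smooth unimodal sigmoid satisfying Eq. 6 and for $r>1$, the worst error over nondecreasing functions with $\|f\|_{C^r}\le1$ is therefore

$$N^{-\min\{r,\,\max(1,\beta)\}+o(1)}. \tag{8}$$

When $r<\beta$ or $\beta\le1$, the bounds match up to constant factors. When $r\ge\beta>1$, the upper bound comes from Eq. 3 with any smoothness below $\beta$, and only the exponent is determined.

## Examples

### Common sigmoids

Each function below is understood to be rescaled to have limits 0 and 1.

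| Sigmoid | Tails | Exponent for smoothness $r>1$ |
|---|---|---|
| logistic, $\tanh$, erf | all moments finite | $r$ |
| $x/\sqrt{1+x^2}$ | $\beta=2$ | $\min(r,2)$ |
| $\arctan x$ | $\beta=1$ | $1$ |

### A valve with dead band and saturation

Let $f_*(x)=\min\{1,\max(0,3x-1)\}$. For the logistic sigmoid, Theorem 3 gives

$$e^{-CN^{1/3}}\le E_N(f_*)\le Ce^{-cN^{1/3}}. \tag{9}$$

The cube has three sources. At accuracy $e^{-L}$, about $L$ dyadic distances from a corner must be resolved. A unit at distance $x$ can have width only about $x/L$, or its tail spoils the flat part. Finally, about $L$ units are needed in each such width to remove the ripple. The last point is the difficult one, because the units may have widely different widths.

## Analysis

Unconstrained logistic and arctangent networks both have error at most $C\omega_k(f,1/N)$ for $N>k$ (Goebbels, 2020, Theorem 2.2). For the logistic sigmoid, Eq. 4 shows that this guarantee survives the constraint, apart from the term $VN^{-k}$.

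For the arctangent it does not. A nonconstant, nondecreasing $C^\infty$ function with a flat piece is approximated faster than every power of $1/N$ without the constraint. With the constraint, Eqs. 2 and 7 show that the order is exactly $1/N$.

The logistic sigmoid pays a price at high precision. The constrained network needs on the order of $\log^3(1/\epsilon)$ units for $f_*$, while $O[\log^2(1/\epsilon)]$ unconstrained units suffice.

## Discussion

### Related work

Universal approximation by monotonic networks has been studied by Sill (1998), Kay and Ungar (2000), Daniels and Velikova (2010), Mikulincer and Reichman (2022), and Sartor et al. (2025). The later work mainly concerns several inputs and the depth they require. The size bound of Mikulincer and Reichman is of first order, and with one input it is again proportional to $1/\epsilon$. To our knowledge, Eqs. 3–5 and 7–9 have not appeared for the networks of Eq. 1.

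For unconstrained networks, first-order estimates are due to Chen (1993), and higher-order estimates to Mhaskar (1996) and Goebbels (2020). The latter pass through polynomials and use units of both signs.

Monotonic polynomials attain the order $N^{-r}$ (DeVore, 1977). However, an example of Wu and Zhou shows that their error need not be $O[\omega_4(f,1/N)]$ (see Kopotun et al., 2011). The comparison of monotonic with unconstrained free-knot splines, a simple version of which we use for Eq. 5, is treated by Leviatan and Shadrin (1997).

The closest methods come from mixture models, since the derivative of Eq. 1 is a multiple of a mixture density. Kruijer et al. (2010) obtain high-order approximation with exponential power kernels, up to logarithmic factors, under smoothness conditions on the logarithm of the density. We borrow from them the idea of correcting the mixing density before discretizing it. Nguyen et al. (2025) give $L_p$ rates for general location-scale mixtures. Discretization by moment matching is used by Ghosal and van der Vaart (2001) and Ma et al. (2024). The latter prove sharp bounds for Gaussian components of one common width, and they identify lower bounds with free locations and widths as an open problem. Our Lemma 3 allows free widths, for logistic distribution functions.

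Several classical devices also appear in the proofs. Geometric grading toward a corner goes back to Newman (1964). The inversion of logistic convolution is the Stieltjes inversion formula (Hirschman and Widder, 1955). Our unconstrained bound for the ramp is a standard use of the trapezoidal rule (Trefethen and Weideman, 2014).

## Conclusions

For one input and one hidden layer, the effect of the sign constraint depends on the sigmoid:

- Smooth sigmoids with all moments finite give the order $N^{-r}$ for every $r>1$, which is optimal for unimodal sigmoids.
- Power tails as in Eq. 6 limit the exponent to $\max(1,\beta)$.
- With the logistic sigmoid, $O[m\log^3(V/\epsilon)]$ units suffice for a continuous monotonic spline with $m$ pieces of fixed degree. This is optimal in the worst case when $m\ge3$ and $\epsilon\le cV/m^2$.

These results concern the best network of a given size. They do not say whether a particular training method will find it.

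## Notation

$E_N(f)$ = best uniform error with $N$ constrained units
$I$ = the interval $[0,1]$
$V$ = total rise $f(1)-f(0)$
$a_j,t_j,h_j$ = weight, center, and width of a unit
$r$ = smoothness of $f$
$s,\beta$ = moment order and tail exponent of $\sigma$
$\omega_k$ = modulus of smoothness of order $k$
$u_+,u_-$ = $\max(u,0)$ and $\max(-u,0)$
$C,c$ = positive constants, which may change from line to line

## Literature Cited

Chen, D., "Degree of Approximation by Superpositions of a Sigmoidal Function," *Approx. Theory Appl.*, **9**, 17 (1993).

Daniels, H., and M. Velikova, "Monotone and Partially Monotone Neural Networks," *IEEE Trans. Neural Networks*, **21**, 906 (2010).

DeVore, R. A., "Monotone Approximation by Polynomials," *SIAM J. Math. Anal.*, **8**, 906 (1977).

DeVore, R. A., and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin (1993).

Ghosal, S., and A. van der Vaart, "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *Ann. Statist.*, **29**, 1233 (2001).

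Goebbels, S., "On Sharpness of Error Bounds for Univariate Approximation by Single Hidden Layer Feedforward Neural Networks," *Results Math.*, **75**, arXiv:1811.05199 (2020).

Hirschman, I. I., and D. V. Widder, *The Convolution Transform*, Princeton Univ. Press, Princeton (1955).

Kay, H., and L. H. Ungar, "Estimating Monotonic Functions and Their Bounds," *AIChE J.*, **46**, 2426 (2000).

Kopotun, K. A., D. Leviatan, A. Prymak, and I. A. Shevchuk, "Uniform and Pointwise Shape Preserving Approximation by Algebraic Polynomials," *Surv. Approx. Theory*, **6**, 24 (2011).

Kruijer, W., J. Rousseau, and A. van der Vaart, "Adaptive Bayesian Density Estimation with Location-Scale Mixtures," *Electron. J. Statist.*, **4**, 1225 (2010).

Leviatan, D., and A. Shadrin, "On Monotone and Convex Approximation by Splines with Free Knots," *Ann. Numer. Math.*, **4**, 415 (1997).

Ma, Y., Y. Wu, and P. Yang, "On the Best Approximation by Finite Gaussian Mixtures," arXiv:2404.08913 (2024).

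Mhaskar, H. N., "Neural Networks for Optimal Approximation of Smooth and Analytic Functions," *Neural Comput.*, **8**, 164 (1996).

Mikulincer, D., and D. Reichman, "Size and Depth of Monotone Neural Networks: Interpolation and Approximation," arXiv:2207.05275 (2022).

Newman, D. J., "Rational Approximation to $|x|$," *Michigan Math. J.*, **11**, 11 (1964).

Nguyen, H. D., T. Nguyen, J. Westerhout, and X. Guo, "Approximation Rates for Finite Mixtures of Location-Scale Models and Fast Least-Squares Estimators," arXiv:2508.10612 (2025).

Sartor, D., A. Sinigaglia, and G. A. Susto, "Advancing Constrained Monotonic Neural Networks: Achieving Universal Approximation Beyond Bounded Activations," arXiv:2505.02537 (2025).

Sill, J., "Monotonic Networks," *Adv. Neural Inf. Process. Syst.*, **10**, 661 (1998).

Trefethen, L. N., and J. A. C. Weideman, "The Exponentially Convergent Trapezoidal Rule," *SIAM Rev.*, **56**, 385 (2014).

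## Appendix: How Fast Constrained Networks Converge

A *positive sum* is a function $\sum_j a_j\sigma[(x-t_j)/h_j]$ with weights $a_j>0$, centers $t_j$, and widths $h_j>0$. The *rise* of a function over an interval is its increment there. Piecewise polynomials need not be continuous, and their values at knots are ignored. The definition of $E_N$ makes sense for all continuous functions, and $E_{n+m}(f+g)\le E_n(f)+E_m(g)$.

We use three elementary tools.

*Quadrature.* By Gauss quadrature, a nonnegative integrable weight on a bounded interval can be replaced by at most $D$ positive point masses in that interval with the same moments of orders $0,\dots,D-1$.

*Root-free polynomials.* Call a polynomial *root-free* on an open interval if it is positive there and none of its complex zeros has real part in the interval. If a nonzero polynomial of degree at most $k$ is nonnegative on an interval, at most $k$ cuts make it root-free on each piece. A root-free polynomial on $(0,1)$ is a positive multiple of a product of factors $u+\alpha$ and $(u+\alpha)^2+\gamma^2$, where $u$ is $x$ or $1-x$ and $\alpha\ge0$. Expanding and using $x+(1-x)=1$ gives

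$$q(x)=\sum_{i=0}^k c_i\,x^i(1-x)^{k-i},\qquad c_i\ge0. \tag{A1}$$

*Graded intervals.* For integers $l$, put $x_l=2^{l-1}$ if $l\le0$ and $x_l=1-2^{-l-1}$ if $l\ge0$. The length of $I_l=[x_l,x_{l+1}]$ equals its distance from $\{0,1\}$. Let $I_l^*\subset(0,1)$ be the concentric interval of twice the length.

**Lemma 1.** *Let $f$ be continuous on $I$ and within $\delta$ of a function $S$ that is continuous except for finitely many upward jumps inside $I$. If each step of size $a$ at a point $t$ is replaced by $a\sigma[(x-t)/h]$, the error is at most $\delta+o(1)$ as $h\to0$.*

*Proof.* Away from the jumps the new function converges uniformly to $S$. In a small neighborhood of a jump $t$ it lies, up to an arbitrarily small error, between $S(t-)$ and $S(t+)$. Both are within $\delta$ of $f(t)$. ∎

Equation 2 follows by placing steps of size $V/N$ where $f-f(0)=(i-\tfrac12)V/N$, for $1\le i\le N$.

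### Upper bounds for smooth sigmoids

**Theorem 1.** *Let $\sigma$ be a smooth sigmoid with $\int|x|^s\sigma'(x)\,dx<\infty$, where $s>1$. Let $f$ be continuous and nondecreasing on $I$, and let $N\ge1$. The constants below depend only on $\sigma,s,r,k$.*

*(a) Let $1<r<s$ and $f(x)=f(0)+\int_0^xp$, where $0\le p\le M$. Suppose that for every $m\ge1$, $p$ is uniformly within $Mm^{1-r}$ of a piecewise polynomial with at most $m$ pieces of degree at most $k$. Then $E_N(f)\le CMN^{-r}$.*

*(b) If $1<r<s$, then $E_N(f)\le C\|f\|_{C^r}N^{-r}$.*

*(c) If $k$ is an integer with $2\le k<s$, then $E_N(f)\le C[\omega_k(f,1/N)+VN^{-k}]$.*

We first treat a single polynomial piece, with an error that decays away from it. For an interval $J$ define

$$\Phi_J(x)=|J|\,[1+\operatorname{dist}(x,J)/|J|]^{-s}.$$

Directly from the definition,

$$\Phi_{J'}\le(|J'|/|J|)\,\Phi_J\qquad\text{if }J'\subset J. \tag{A2}$$

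**Lemma 2.** *Let $\sigma$ be as in Theorem 1 and let $\theta>1/s$. Let $q$ be a polynomial of degree at most $k$ with $0\le q\le1$ on a bounded interval $J$. For $0<\eta\le1$ there is a positive sum $y$ of at most $C\eta^{-\theta}$ units such that*

$$\Big|y(x)-\int_{J\cap(-\infty,x]}q\Big|\le C\eta\,\Phi_J(x)\qquad\text{for all real }x.$$

*The constant depends only on $\sigma,s,\theta,k$.*

*Proof.* Put $n=\lceil s\rceil$ and $h=\eta^{1/s}$. Fix $\kappa>0$ with $(1+\kappa)/s<\theta$.

*A smooth bump.* Let $p=u^n$, where $u\ge0$ is a nonzero $C^\infty$ function supported in $[0,1]$ whose derivatives of orders $0,\dots,n$ are bounded by a given constant. Put $P(x)=\int_{-\infty}^xp$. Let $Z$ have distribution function $\sigma$. Define $\gamma_0=1$, and define $\gamma_1,\dots,\gamma_{n-1}$ recursively by

$$\sum_{i=0}^m\gamma_i\,\frac{\mathbb E(-Z)^{m-i}}{(m-i)!}=0\qquad(1\le m<n).$$

With $w=\sum_{i<n}\gamma_ih^ip^{(i)}$, we have

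$$\int w(t)\,\sigma\Big(\frac{x-t}{h}\Big)dt=\sum_{i<n}\gamma_ih^i\,\mathbb E\,P^{(i)}(x-hZ).$$

The function $P^{(n-1)}$ is bounded and Lipschitz, so it is Hölder with exponent $s-n+1$. Expanding $P^{(i)}$ to degree $n-1-i$ thus leaves a remainder of at most $C|hZ|^{s-i}$. By the choice of the $\gamma_i$, the right side is $P(x)+O(h^s)$, uniformly in $x$.

The weight $w$ is nearly nonnegative. Since $|p^{(i)}|\le Cu^{n-i}$, we have $w\ge0$ wherever $u$ exceeds a large constant multiple of $h$, and $|w|\le Ch^n$ elsewhere. Hence $\int w_-\le C\eta$. Also $\int w=\int p>0$. Replace $w$ by the multiple of $w_+$ having the same integral. This changes it by at most $2\int w_-$ in $L_1$.

Divide $[0,1]$ into $\lceil h^{-1-\kappa}\rceil$ equal cells and apply quadrature on each with $D=\lceil s/\kappa\rceil$. Taylor expansion of $\sigma[(x-t)/h]$ in $t$ bounds the total error by $Ch^{\kappa D}\le C\eta$. We obtain a positive sum $y$ of at most $Ch^{-1-\kappa}$ units with $|y-P|\le C\eta$.

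The centers of $y$ lie in $[0,1]$, and its total weight is exactly $\int p$. For $|x|\ge2$ this gives

$$|y(x)-P(x)|\le C\Pr\{|Z|\ge|x|/(2h)\}\le C\eta|x|^{-s}.$$

Thus $|y-P|\le C\eta\,\Phi_{[0,1]}$ on the whole line.

*A polynomial piece.* By cutting, rescaling, and Eq. A2, we may assume that $J=(0,1)$ and that $q$ is root-free. Setting $x=1/2$ in Eq. A1 gives $c_i\le2^k$, so it suffices to treat $q=x^i(1-x)^{k-i}$.

Let $\chi_l\ge0$ be affine copies of one $C^\infty$ function, equal to 1 on $I_l$ and supported in $I_l^*$. On $(0,1)$ put

$$u_l=q^{1/n}\chi_l\Big/\Big(\sum_m\chi_m^n\Big)^{1/n},$$

so that $q=\sum_lu_l^n$. Each $I_l^*$ meets boundedly many others, all of comparable length, and it is at distance $|I_l|/2$ from $\{0,1\}$. After $I_l^*$ is rescaled to $[0,1]$, the derivatives of $u_l$ up to order $n$ are therefore bounded independently of $l$.

Apply the bump construction for $|l|\le\log_2(1/\eta)$. By Eq. A2 and $\sum|I_l^*|=2$, the errors total at most $C\eta\,\Phi_{[0,1]}$. The other bumps have total integral $a\le C\eta$. Replacing the sum of their primitives by the single unit $a\sigma(x)$ also costs at most $C\eta\,\Phi_{[0,1]}$. The number of units is at most $C[1+\log(1/\eta)]\eta^{-(1+\kappa)/s}\le C\eta^{-\theta}$. ∎

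*Proof of Theorem 1.* (a) Take $M=1$. Put $\rho=2^{1-r}$ and $A=(1+\rho)/(1-\rho)$. For $j\ge0$ choose $q_j$ with at most $2^j$ pieces and $|p-q_j|\le\rho^j$. Define

$$p_{-1}=0,\qquad p_j=(q_j-A\rho^j)_+ .$$

Because $A-1=(A+1)\rho$,

$$q_j-A\rho^j\le p-(A-1)\rho^j\le q_{j+1}-A\rho^{j+1}.$$

It follows that $p_{j-1}\le p_j\le p$ and $p-p_j\le(A+1)\rho^j$. Hence $0\le p_j-p_{j-1}\le C\rho^j$ for all $j\ge0$.

After adding knots at the multiples of $2^{-j}$, the increment $p_j-p_{j-1}$ has at most $C2^j$ polynomial pieces $J$. By Eq. A2, $\sum_J\Phi_J$ is at most the corresponding sum over the $2^j$ equal cells of $I$. That sum is at most $C2^{-j}$, since $s>1$. Lemma 2 with parameter $\eta_j$ therefore approximates $\int_0^x(p_j-p_{j-1})$ within $C2^{-jr}\eta_j$, using at most $C2^j\eta_j^{-\theta}$ units.

Choose $r<r'<s$ and $1/s<\theta<1/r'$. Given an integer $L\ge0$, set $\eta_j=2^{-(L-j)r'}$ for $0\le j\le L$. The total error and the number of units are then at most

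$$C\sum_{j=0}^L2^{-jr-(L-j)r'}\le C2^{-Lr}\qquad\text{and}\qquad C\sum_{j=0}^L2^{j+(L-j)r'\theta}\le C2^L.$$

The remainder $\int_0^x(p-p_L)$ is nondecreasing and has rise at most $C\rho^L$. By Eq. 2, another $2^L$ units approximate it within $C2^{-Lr}$. Taking $L$ as large as $N$ allows proves (a) for large $N$. For bounded $N$, use $E_N(f)\le1$.

(b) Taylor polynomials of $f'$ on $m$ equal cells verify the hypothesis of (a) with $M=C\|f\|_{C^r}$.

(c) Assume $f(0)=0$ and $V>0$, and put $\delta=\omega_k(f,1/N)+VN^{-k}$. The equivalence of $\omega_k$ with the $K$-functional (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4) supplies $g\in C^k(I)$ with

$$\|f-g\|_\infty\le C\delta,\qquad\|g^{(k)}\|_\infty\le CN^k\delta.$$

Then also $\|g'\|_\infty\le C(\|g\|_\infty+\|g^{(k)}\|_\infty)\le CN^k\delta$.

Put $p=(g'-BN\delta)_+$, with $B$ a large constant chosen below. Positive parts of Taylor polynomials of $g'-BN\delta$ verify the hypothesis of (a) with $r=k$ and $M=CN^k\delta$, since taking a positive part multiplies the number of pieces by at most $k$. Hence $E_N(\int_0^xp)\le C\delta$.

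It remains to treat $R=f-\int_0^xp$. Let $T$ be one of the $N$ equal cells of $I$, and let $P$ be a Taylor polynomial of $g$ of degree $k-1$ on $T$. Then $|P-f|\le C\delta$ and $|P'-g'|\le CN\delta$ on $T$. Since $f$ is nondecreasing, $P$ drops by at most $C\delta$ on each of its at most $k$ intervals of decrease. So $\int_T(g')_-\le C\delta$. As $g'-p=\min(g',BN\delta)$, the oscillation of $R$ on $T$ is at most $(B+C)\delta$.

We claim that the rise of $R$ over $T$ is nonnegative. This is clear if $p=0$ on $T$. Otherwise $\max_T|P'|\ge(B-C)N\delta$. By Markov's inequality for polynomials, $|P'|$ is at least half its maximum on a subinterval of length $c/N$. For large $B$ we have $|g'|\ge BN\delta/4$ there. Consequently

$$\int_T(g'-p)\ge\int_T\min(|g'|,BN\delta)-2\int_T(g')_-\ge(cB/4-C)\,\delta.$$

These constants do not depend on $B$. Fixing $B$ so that the right side exceeds $2\|f-g\|_\infty$ proves the claim.

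Thus $R$ is within $C\delta$ of a nondecreasing step function on the $N$ cells. Lemma 1 gives $E_N(R)\le C\delta$, so $E_{2N}(f)\le C\delta$. The inequalities $\omega_k(f,3t)\le3^k\omega_k(f,t)$ and $E_1(f)\le V$ extend the result to every number of units. ∎

### Lower bounds from shape and tails

**Theorem 2.** *(a) Let $\sigma$ be unimodal and $r>1$. For every $N\ge1$ there is a nondecreasing $f$ with $\|f\|_{C^r}\le1$ and $E_N(f)\ge cN^{-r}$, where $c$ depends only on $r$.*

*(b) Let $\sigma$ be a continuously differentiable sigmoid satisfying Eq. 6. Let $f$ be nondecreasing, nonconstant, Lipschitz, and constant on an interval $J\subset I$ of positive length. Then $E_N(f)\ge cN^{-\max(1,\beta)}$ for all $N\ge1$, where $c$ depends on $f$ and $\sigma$.*

*Proof.* (a) Fix a nondecreasing $C^\infty$ function $\psi$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. With $m=N+1$, put

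$$f(x)=c_0m^{-r}\sum_{i=0}^{m-1}\psi(mx-i).$$

For small $c_0=c_0(r)$, its $C^r$ norm is at most 1.

Let a constrained network have error $\epsilon$. Each unit has a nonnegative unimodal derivative, and we choose one mode for each. One of the $m$ equal cells of $I$ has no chosen mode in its interior. On this cell every unit has a monotonic derivative, so its rise over the middle third is at most the sum of its rises over the outer thirds. Summing over the units gives $c_0m^{-r}-2\epsilon\le4\epsilon$.

(b) For a nonconstant unit put $t=-c_j/b_j$ and $h=1/|b_j|$. Its derivative is comparable to $\alpha(h+|x-t|)^{-1-\beta}$, where $\alpha=|a_j|h^\beta$. We claim that for $0<\rho\le1$ its rise over $\{x\in I:|x-t|\ge\rho\}$ is at most $C\rho^{-\beta}$ times its rise over $J$.

To see this, let $d=h+\operatorname{dist}(t,I)$, so that $d\le h+|x-t|\le d+1$ on $I$. If $d\ge1$, the derivative varies by a bounded factor on $I$. If $d<1$, the first rise is at most $C\alpha\rho^{-\beta}$ and the second is at least $c\alpha$.

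Let $\lambda$ be the Lipschitz constant of $f$, and take $\rho=V/(4\lambda N)$. Delete from $I$ the open $\rho$-neighborhoods of the points $t$. At most $N+1$ intervals remain, and $f$ rises by at least $V/2$ on them in total. A network with error $\epsilon$ rises by at most $2\epsilon$ over $J$. Therefore

$$V/2-2(N+1)\epsilon\le C\rho^{-\beta}\epsilon,$$

which proves (b). ∎

### The logistic sigmoid

From here on $\sigma(x)=1/(1+e^{-x})$, and all constants are absolute.

**Theorem 3.** *(a) Let $f$ be continuous, nondecreasing, and uniformly within $\delta$ of a piecewise polynomial with $m$ pieces of degree at most $k$, where $k\ge1$. If $0<\epsilon\le V/2$ and $N\ge Cmk[k+\log(V/\epsilon)]^3$, then $E_N(f)\le\delta+\epsilon$.*

*(b) The ramp $f_*$ satisfies $e^{-CN^{1/3}}\le E_N(f_*)\le Ce^{-cN^{1/3}}$ for all $N\ge1$.*

*(c) For $m\ge3$ and $V>0$ there is a continuous, nondecreasing, piecewise linear $f$ with at most $m$ pieces and rise $V$ such that $E_N(f)\le\epsilon\le cV/m^2$ implies $N\ge cm\log^3(V/\epsilon)$.*

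*(d) Without the sign constraint, $N$ units approximate $f_*$ within $Ce^{-c\sqrt N}$.*

We need some facts about $\sigma$. On the real line, $\sigma'$ is even and unimodal, $|(\log\sigma')'|\le1$, and $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$. Since $\sigma(-x)=1-\sigma(x)$, every constrained network is a constant plus a positive sum.

The poles of $\sigma$ are the odd multiples of $i\pi$, each with residue 1. By periodicity and the limits as $\operatorname{Re}\zeta\to\pm\infty$,

$$|\sigma(\zeta)|\le C\,[1+1/\operatorname{dist}(\zeta,\text{poles})]. \tag{A3}$$

Estimating $|1+e^{-\zeta}|$ from below gives

$$|\sigma(\zeta)|\le\min(1,e^{\operatorname{Re}\zeta})\ \text{ if }|\operatorname{Im}\zeta|\le\tfrac\pi2,\qquad|\sigma(\zeta)|\le2\ \text{ if }|\operatorname{Re}\zeta|\ge\tfrac\pi2. \tag{A4}$$

*Proof of Theorem 3(a).* First let $q$ have degree at most $k$, be root-free on $(0,1)$, and satisfy $\int_0^1q=1$. For an integer $L\ge k$, we approximate $\int_{I\cap(-\infty,x]}q$ on the whole line within $Ce^{-L}$, using at most $CL^3$ units.

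By Eq. A1, $q$ is a convex combination of the densities $(k+1)\binom ki x^i(1-x)^{k-i}$. Hence

$$|q(z)|\le(k+1)(|z|+|1-z|)^k. \tag{A5}$$

Define

$$S_l(z)=\sigma\Big(\frac{20L(z-x_l)}{\min(x_l,1-x_l)}\Big),\qquad p_l=q\,S_l\,(1-S_{l+1}).$$

Fix $l$ and put $\ell=|I_l|\le1/4$ and $h=\ell/(160L)$. The denominators in $S_l$ and $S_{l+1}$ lie in $[\ell,2\ell]$. If $t$ is real and at distance $\Delta$ from $I_l$, and $|v|\le\pi h$, then Eqs. A4 and A5 give

$$|p_l(t+iv)|\le4^Le^{L\Delta}e^{-10L\Delta/\ell}. \tag{A6}$$

The integral of the right side over $t\notin I_l^*$ is at most $e^{-2L}$.

Consider the real function

$$w(t)=\frac1{2\pi h}\int_{-\pi h}^{\pi h}p_l(t+iv)\,dv.$$

Shifting the contour shows that its Fourier transform is $\hat p_l(\xi)\sinh(\pi h\xi)/(\pi h\xi)$. The transform of $h^{-1}\sigma'(x/h)$ is $\pi h\xi/\sinh(\pi h\xi)$. Therefore

$$\int_{-\infty}^xp_l=\int w(t)\,\sigma\Big(\frac{x-t}h\Big)dt.$$

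If $t\in I_l^*$, every zero of $q$ is at distance at least $\ell/2$ from $t+iv$. Using $\sigma'(\zeta)/\sigma(\zeta)=\sigma(-\zeta)$ and Eq. A4, we get $|p_l'/p_l|\le(2k+40L)/\ell\le42L/\ell$ at $t+iv$. Since $p_l(t)>0$, it follows that $|\arg p_l(t+iv)|\le42\pi/160<\pi/2$. Thus $w>0$ on $I_l^*$.

By Eq. A6, restricting $w$ to $I_l^*$ and $p_l$ to $I$ costs at most $2e^{-2L}$, and $\int_{I_l^*}w\le2$. Divide $I_l^*$ into $320L$ cells of length $h$ and apply quadrature with $D=2L$ on each. As a function of $t$, $\sigma[(x-t)/h]$ is bounded by 1 in the disc of radius $\pi h/2$ about the midpoint of a cell. Its Taylor polynomial of degree $D-1$ thus has error at most $2\pi^{-D}$ on the cell. Hence $640L^2$ units approximate $\int_{I\cap(-\infty,x]}p_l$ within $Ce^{-2L}$.

We do this for $-3L\le l<3L$. Over this range,

$$\sum_lS_l(1-S_{l+1})=S_{-3L}-S_{3L}+\sum_lS_{l+1}(1-S_l).$$

On the real line each term of the last sum is at most $e^{-5L}$. Also $\int_0^1(1-S_{-3L}+S_{3L})\le2\cdot2^{-3L}$, and $q\le2^L$ on $I$. So $\int_0^1|q-\sum_lp_l|\le Ce^{-L}$, which settles the case of one root-free polynomial.

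Now let $S$ be the piecewise polynomial in the theorem. Form $\sup_{u\le x}S(u)$ and truncate its values to $[f(0),f(1)]$. The result $S^*$ is nondecreasing, has rise at most $V$, and is still within $\delta$ of $f$.

Cut each nonconstant piece of $S$ at the real parts of the zeros of its derivative. On each of the at most $mk$ resulting intervals, $S^*$ is locally constant outside one subinterval, on which it equals $S$ and increases. So $S^*$ is the sum of a constant, fewer than $m$ upward steps, and at most $mk$ primitives of root-free polynomial pieces. Approximate each primitive within $Ce^{-L}$ times its rise, with $L=k+\lceil\log(CV/\epsilon)\rceil$, and use Lemma 1 for the steps. ∎

The lower bounds rest on the following lemma. The residues of a positive sum all have the same sign, so its poles cannot cancel in a contour integral.

**Lemma 3.** *There are $c,\delta_0>0$ with the following property. Let $g$ be a real affine function plus a positive sum of total weight at most 3, and let $0<\delta\le\delta_0$. Suppose that*

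- *$|g|\le\delta$ on $[-22,22]$;*
- *every unit with $|t_j|\le22$ has $h_j\le1/200$;*
- *the units with $|t_j|\le1$ have total weight at least $\delta^{1/10}$.*

*Then the number $n$ of units with $|t_j|\le22$ is at least $c\log(1/\delta)$.*

*Proof.* Put $K=200$, $\tau=1/10$, and $r_i=K^{-i}$ for $i\ge0$.

We use the two-constants theorem in the following form. Let $F$ be holomorphic on a closed disc with real center. If $|F|\le X$ on the disc and $|F|\le W\le X$ on its real diameter, then

$$|F|\le W^{1-\tau}X^\tau\quad\text{on the concentric disc of }1/20\text{ the radius}. \tag{A7}$$

This is the maximum principle for $\log|F|$ in each half-disc. On the smaller disc, the harmonic measure of the arc is at most $(4/\pi)\arctan(1/20)<\tau$.

*Step 1: Wide and distant units.* For real $|t|\le21$ define

$$B_i(t)=\{j:|t_j-t|\le r_i,\ h_j\le r_i\},\qquad W_i(t)=\delta+\sum_{j\in B_i(t)}a_j.$$

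Let $g_{i,t}$ be $g$ with the units in $B_i(t)$ removed, and let $D_i(t)$ be the disc $|z-t|\le r_i/2$.

For $j\notin B_i(t)$ and $z\in D_i(t)$, the argument $\zeta=(z-t_j)/h_j$ satisfies $|\operatorname{Im}\zeta|\le\max(1/2,|\operatorname{Re}\zeta|)$. By Eq. A4, unit $j$ is then holomorphic on $D_i(t)$ and bounded there by $2a_j$. On the real diameter, $|g_{i,t}|\le W_i(t)$. Put

$$X_i(t)=\max\Big\{W_i(t),\ \max_{D_i(t)}|g_{i,t}|\Big\}.$$

The affine part of $g$ is bounded by 4 on $[-22,22]$, so $X_0(t)\le C$. Restoring the units of $B_i(t)\setminus B_{i+1}(t)$ changes $g_{i,t}$ by at most $2W_i(t)$ on $D_{i+1}(t)$. With Eq. A7 this gives

$$X_{i+1}(t)\le3\,W_i(t)^{1-\tau}X_i(t)^\tau. \tag{A8}$$

*Step 2: The weight of one unit.* For $i\ge1$, let $n_i$ count the units with $|t_j|\le22$ and $r_{i+1}<h_j\le r_{i-1}$. Then $\sum n_i\le2n$.

Consider a unit with weight $a$, center $t\in[-21,21]$, and width $h\in(r_{i+1},r_i]$, where $i\ge1$. Note that $n_i\ge1$. Let $F$ be $g$ with those units of $B_{i-1}(t)$ removed whose width is at most $r_{i+1}$. Let $W'$ be $\delta$ plus their total weight. We claim that

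$$a\le e^{Cn_i}\,(W')^{1-\tau}X_{i-1}(t)^\tau. \tag{A9}$$

Put $R=r_{i-1}$. The function $F$ is $g_{i-1,t}$ plus at most $n_i$ units, with widths in $(R/K^2,R]$ and total weight at most $X_{i-1}(t)$. List the poles of these units within distance $R$ of $t$, with repetitions, as $z_1,\dots,z_\nu$. Each unit contributes at most $K^2$ poles, so $\nu\le K^2n_i$. Define

$$Q(z)=\prod_{l=1}^\nu\frac{z-z_l}{R}.$$

On $D_{i-1}(t)$ each factor has modulus at most 2, and every unlisted pole of these units is at distance at least $R/2$. Hence $QF$ is holomorphic there, and Eq. A3 gives $|QF|\le C2^\nu X_{i-1}(t)$. On the real diameter, $|QF|\le2^\nu W'$. Since $5r_i$ is $1/20$ of $R/2$, Eq. A7 yields

$$|QF|\le C2^\nu(W')^{1-\tau}X_{i-1}(t)^\tau\qquad\text{for }|z-t|\le5r_i.$$

By Chebyshev's theorem, a monic polynomial of degree $\nu$ reaches modulus at least $(r_i/4)^\nu$ on any interval of length $r_i$. Apply this to $\prod_l(\rho-|z_l-t|)$ on $4r_i\le\rho\le5r_i$. We obtain a circle $|z-t|=\rho$ on which $|Q|\ge(4K)^{-\nu}$.

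This circle encloses the pole of our unit at height $\pi h$ above $t$. Every pole of unit $j$ has the positive residue $a_jh_j$. The residue theorem therefore gives

$$ah\le\rho\max_{|z-t|=\rho}|F|\le Cr_i(8K)^\nu(W')^{1-\tau}X_{i-1}(t)^\tau.$$

Since $h>r_i/K$, Eq. A9 follows.

*Step 3: Summing over widths.* Put $\Lambda=\log(1/\delta)$ and $\mu=\Lambda/20$. Define

$$M_i=2\delta+\sum_{|t_j|\le21,\ h_j\le r_i}a_je^{-\mu|t_j|},\qquad Y_i=\sup_{|t|\le21}e^{-\mu|t|}X_i(t).$$

For small $\delta$, the sum of $a_je^{-\mu|t_j|}$ over $|t_j|>21$ is at most $3\delta^{21/20}\le\delta$. Hence for $|t|\le21$, and with $W'$ as in Step 2,

$$e^{-\mu|t|}W_i(t)\le e^{\mu r_i}M_i,\qquad e^{-\mu|t|}W'\le e^{\mu r_{i-1}}M_{i+1}. \tag{A10}$$

Set

$$d_i=\log(M_i/M_{i+1})\ge0,\qquad v_i=[\log(Y_i/M_i)-2]_+,\qquad\Gamma=\sum_{i\ge0}d_i=\log\frac{M_0}{2\delta}.$$

The hypothesis on widths gives $d_0=0$.

Equations A8 and A10 give $Y_{i+1}\le3e^{\mu r_i}M_i(Y_i/M_i)^\tau$. Since $\log3+2\tau<2$, we have $v_{i+1}\le\mu r_i+d_i+\tau v_i$. Iterating and summing,

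$$\sum_{i\ge0}v_i\le2(v_0+2\mu+\Gamma). \tag{A11}$$

Next let $i\ge1$ and $d_i>0$, so that $n_i\ge1$. Apply Eqs. A9 and A10 to each unit counted in $M_i-M_{i+1}$. This gives

$$M_i-M_{i+1}\le n_i\,e^{Cn_i+\mu r_{i-1}}\,M_{i+1}\,(Y_{i-1}/M_{i+1})^\tau.$$

Because $\log(Y_{i-1}/M_{i+1})\le v_{i-1}+2+d_{i-1}+d_i$, it follows that

$$d_i\le Cn_i+\mu r_{i-1}+\tau(v_{i-1}+d_{i-1}+d_i).$$

This inequality is trivially true when $d_i=0$. Summing over $i\ge1$ and using Eq. A11,

$$\Gamma\le Cn+2.4\mu+0.2v_0+0.4\Gamma.$$

Finally, $M_0\ge\delta^{1/10}e^{-\mu}=e^{-0.15\Lambda}$ and $Y_0\le C$. Thus $\Gamma\ge0.85\Lambda-\log2$ and $v_0\le0.15\Lambda+C$. Substitution gives $0.36\Lambda\le Cn+C$, which proves the lemma. ∎

*Proof of Theorem 3(b).* The upper bound is part (a) with $m=3$, $k=1$, and $\delta=0$.

For the lower bound, change variables so that the ramp is $\min\{1,\max(0,x)\}$ on $[-1,2]$. Suppose a constrained network has error at most $e^{-L}$, where $L$ exceeds a large absolute constant. We show that at least $cL^3$ units have centers in $(0,1)$, which implies the stated bound.

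*Removing units.* The network rises by at most $4e^{-L}$ over the two flat parts together. Consider a unit with $t_j\notin(0,1)$ or $h_j\ge1$. Its rise over $[0,1]$ is at most $e$ times its rise over the flat parts. In the first case this follows by reflection about 0 or 1, and in the second from $|(\log\sigma')'|\le1$.

Any other unit rises by at least $a_je^{-t_j/h_j-1}/4$ over $[-1,0]$. Those with $t_j/h_j\le L/2$ therefore have total weight at most $Ce^{-L/2}$.

Replace both groups of units by their values at 0. For the remaining network $y$,

$$0<t_j<1,\qquad h_j<2t_j/L,\qquad|y(x)-x|\le\delta:=e^{-L/3}\ \text{ on }[0,1].$$

Each remaining unit rises by at least $a_j[\sigma(1)-\sigma(-1)]>0.46a_j$ over $[-1,2]$, so the total weight is at most 3.

*One window.* Fix $\bar x\in[e^{-L/40},1/2]$ and put $H=1000\bar x/L$. For large $L$, the window $[\bar x-22H,\bar x+22H]$ lies in $[\bar x/2,3\bar x/2]$. Units with $t_j\le2\bar x$ have $h_j\le H/250$.

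Over $T=[\bar x-H/4,\bar x+H/4]$, the network $y$ rises by at least $H/2-2\delta$. Distant units supply little of this rise:

- If $t_j>2\bar x$, then $t_j-x\ge t_j/4$ on $T$. These units contribute at most $3e^{-L/8}$.
- If $t_j\le2\bar x$ and $|t_j-\bar x|>H$, shift $T$ by $H/2$ toward $t_j$. The unit's rise over $T$ is at most $4e^{-125}$ times its rise over the shifted interval. These units contribute at most $8e^{-125}(H/2+2\delta)$.

Since $H\ge1000e^{-L/40}/L$, the units with $|t_j-\bar x|\le H$ have total weight at least $H/4\ge\delta^{1/10}$ for large $L$. Lemma 3 now applies to

$$g(z)=y(\bar x+Hz)-(\bar x+Hz).$$

It shows that the window contains at least $cL$ centers.

*Counting windows.* The ratio of the endpoints of a window is $1+O(1/L)$. There are therefore at least $cL^2$ disjoint windows with $\bar x\in[e^{-L/40},1/2]$. Together they contain at least $cL^3$ centers. ∎

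*Proof of Theorem 3(c).* Join $m'=\lfloor m/3\rfloor$ scaled copies of $f_*$ end to end, each with rise $V/m'$. If $E_N(f)\le\epsilon$, some network has error at most $2\epsilon$. Relative to each copy, this error is $2\epsilon m'/V\le(\epsilon/V)^{1/2}$. The preceding proof, with $L=\frac12\log(V/\epsilon)$, places at least $cL^3$ centers in the sloping part of each copy. These parts are disjoint. ∎

*Proof of Theorem 3(d).* On $[-1,2]$ the ramp equals $(1+|x|-|x-1|)/2$, so it suffices to approximate $|x|$ on $[-2,2]$. Put

$$\psi(u)=\sigma(1)-\sigma(-1)-\sigma(u+1)+\sigma(u-1).$$

This function is even and is positive for real $u\ne0$. In the sector $|\arg u|\le\pi/4$ it is holomorphic and satisfies $|\psi(u)|\le C\min(1,|u|^2)$. With $\kappa=\int_0^\infty\psi(u)u^{-2}du>0$,

$$\kappa|x|=\int_{-\infty}^\infty\psi(e^vx)\,e^{-v}\,dv.$$

For $|x|\le2$, the integrand is holomorphic and bounded by $Ce^{-|\operatorname{Re}v|}$ in the strip $|\operatorname{Im}v|\le\pi/4$. For such an integrand, the trapezoidal rule with step $1/L$ has error at most $C/(e^{\pi^2L/2}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1). Discarding the nodes with $|v|>L$ costs at most $Ce^{-L}$. For integer $L$, what remains is a constant plus $4L^2+2$ logistic units, and the proof is complete. ∎
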